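# OPTIMAL WEIGHTS FOR MARKOV CHAINS AND A SQUARE ROOT LAW FOR $V$-UNIFORM ERGODICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Markov chain with an invariant probability on a countably generated space, we determine the infimum, over all integrable weights $V$, of the rate of $V$-uniform ergodicity. We do the same for weighted $L^2$ spaces. Neither irreducibility nor reversibility is assumed. If the total variation distance to equilibrium, averaged over a stationary start, is $O(\rho^n)$ with $\rho<1$, then every rate above $\sqrt\rho$ holds for some $V$. The square root cannot be improved. The same law links the strong mixing coefficients to weighted $L^2$ spaces, so exponential strong mixing is equivalent to a spectral gap in such a space. The proofs use Grothendieck's factorization theorem.

*Key words.* $V$-uniform ergodicity, strong mixing, spectral gap, numerical integration.

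## 1. Introduction

Let $K$ be a Markov kernel with invariant probability $\pi$. To compute $\pi(f)=\int f\,d\pi$, one runs the chain $X_0,X_1,\dots$ from an initial distribution $\nu$. The estimate and its error are
$$\vartheta_N(f)=\frac1N\sum_{j=1}^N f(X_j),\qquad e(f,\vartheta_N,\nu,K)=\big(\mathbb E|\vartheta_N(f)-\pi(f)|^2\big)^{1/2}.$$
Mathé [10] studied how this error depends jointly on $K$, on $\nu$ and on the class of integrands. His hypothesis is $V$-uniform ergodicity,
$$\|P^n-E:L^\infty(V)\to L^\infty(V)\|\le Cr^n,\qquad r<1, \tag{1}$$
where $P$ is the transition operator and $Ef=\pi(f)$. From it he derives a spectral gap in $L^2(V^{-1})$.

The weight $V$ governs the admissible integrands, the admissible initial distributions and the rate $r$. But it is not given with the chain, and different weights have different rates. How small can $r$ be made if $V$ must dominate the integrands? And which chains have a gap in some weighted $L^2$ space?

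We answer both questions for arbitrary chains with an invariant probability on a countably generated space. Let $\varrho_\alpha$ and $\varrho_\beta$ be the exponential rates of the strong mixing and absolute regularity coefficients. Let $\varrho_s$ be the rate at which the singular part of $K^n$ disappears. For an integrable envelope $G\ge1$ of the integrands, Section 3 introduces a rate $\eta(G)$ for sojourns in sets of small measure. Write $\varrho(Y)$ for the spectral radius of $P-E$ in a space $Y$. We prove
$$\inf_{V\ge G}\varrho(L^\infty(V))=\max\{\varrho_\alpha,\varrho_s,\eta(G)\},\qquad \inf_{w:\,G\in L^2(w)}\varrho(L^2(w))=\max\{\varrho_\alpha,\eta(G)\}.$$
No other Banach function space containing $G$ improves on the second value. We also prove $\eta(G)\le\sqrt{\varrho_\alpha}$ for $G\in L^2$. For such $G$ it follows that
$$\varrho_\beta\le\inf_{V\ge G}\varrho(L^\infty(V))\le\sqrt{\varrho_\beta},\qquad \varrho_\alpha\le\inf_{w:\,G\in L^2(w)}\varrho(L^2(w))\le\sqrt{\varrho_\alpha}.$$
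The lower bounds are equalities for reversible chains. The upper bounds are equalities for an explicit chain on $\mathbb Z$.

The closest earlier result is qualitative. An aperiodic Harris chain with $\varrho_\beta<1$ satisfies (1) for some $V$ and some $r<1$, see [12], [11, Chaps. 15, 16] and [7]. The usual proof passes through a minorization and Kendall's renewal theorem. Explicit rates from drift and minorization conditions depend on the constants in those conditions [1, 3]. Sharper information is available for stochastically ordered chains [8]. For reversible Harris chains, geometric ergodicity is equivalent to a gap in $L^2(\pi)$ [14, 15], but this fails without reversibility [7]. We know of no earlier bound for the best rate in (1) in terms of $\varrho_\beta$ alone.

## 2. Notation and a factorization lemma

Throughout, $(X,\mathcal F)$ is countably generated and $\pi$ is invariant for $K$. We write $L^p=L^p(X,\pi)$ and $\langle g,f\rangle=\pi(gf)$. Relations between functions hold $\pi$-almost everywhere unless stated otherwise.

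The operator $Pf(x)=\int f(y)K(x,dy)$ and its adjoint $P^*$ are positive contractions of every $L^p$. They fix constants and preserve integrals. We put $Q_n=P^n-E$ for $n\ge0$. The symbol $1_B$ also denotes multiplication by the indicator of $B$, and $\|\mu\|$ is the total mass of $|\mu|$.

**Definition 1.** Let $\Gamma_n(dx,dy)=\pi(dx)K^n(x,dy)$. Put
$$\alpha_n=\sup\{\langle g,Q_nf\rangle:-1\le f,g\le1\},\qquad \beta_n=\int\|K^n(x,\cdot)-\pi\|\,\pi(dx),$$
and let $s_n$ be the mass of the part of $\Gamma_n$ that is singular to $\pi\otimes\pi$. The upper limits of the $n$-th roots of these sequences are denoted by $\varrho_\alpha,\varrho_\beta,\varrho_s$.

Up to factors $4$ and $2$, $\alpha_n$ and $\beta_n$ are the usual mixing coefficients of the stationary chain [2]. If $X$ is countable, or $K$ has a density with respect to $\pi$, then $\varrho_s=0$.

**Definition 2.** A *function space* is a Banach space $Y$ of complex functions, with continuous embeddings $L^\infty\subset Y\subset L^1$, such that for measurable $f$ the relations $|f|\le|g|$ and $g\in Y$ imply $f\in Y$ and $\|f\|_Y\le\|g\|_Y$. Operator norms on $Y$ are also written $\|\cdot\|_Y$. If $P$ is bounded on $Y$, we put
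$$\varrho(Y)=\lim_{n\to\infty}\|Q_n\|_Y^{1/n}.$$
Otherwise $\varrho(Y)=\infty$.

We use two families. The space $L^\infty(V)$, for integrable $V\ge1$, has norm $\|f/V\|_\infty$. The space $L^2(w)$, for $w>0$ with $w$ and $1/w$ integrable, has norm $\|f\|_{2,w}=\pi(|f|^2w)^{1/2}$. Infima over $V$ or $w$ always range over such weights. The notation $\|f\|_{2,w}$ is used for any $w\ge0$.

Since $\mathcal F$ is countably generated, total variation norms are suprema over a fixed countable family of simple functions. This has two standard consequences. For a bounded signed kernel $L$, the function $x\mapsto\|L(x,\cdot)\|$ is measurable, and its integral is the total variation of $\pi(dx)L(x,dy)$. Moreover
$$\|Q_n\|_{L^\infty(V)}=\operatorname*{ess\,sup}_x\frac{|K^n(x,\cdot)-\pi|(V)}{V(x)}. \tag{2}$$
Hence $\max\{\alpha_n,s_n\}\le\beta_n\le\pi(V)\|Q_n\|_{L^\infty(V)}$, and
$$\max\{\varrho_\alpha,\varrho_s\}\le\varrho_\beta\le\varrho(L^\infty(V)). \tag{3}$$

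The next lemma takes the place of a minorization condition.

**Lemma 1** (Grothendieck). *Let $S$ be a bounded operator on real $L^2$, and let $s=\|S:L^\infty\to L^1\|$. There is $w\ge0$ with $\pi(w)\le4s$ such that*
$$|\langle g,Sf\rangle|\le\|g\|_{2,w}\|f\|_{2,w}$$
*for all complex $f,g\in L^2$.*

*Proof.* Grothendieck's theorem [13, Sec. 2] states that a bilinear form of norm $s$ on a real space $C(\Omega)$, with $\Omega$ compact, is bounded by $K_G\,s\,\mu_1(g^2)^{1/2}\mu_2(f^2)^{1/2}$. Here $\mu_1,\mu_2$ are suitable probabilities and $K_G<2$. The algebra $L^\infty$ is such a space. So there is a positive functional $\mu$ on $L^\infty$ with $\mu(1)\le4s$ and $|\langle g,Sf\rangle|^2\le\mu(g^2)\mu(f^2)$.

By the Yosida–Hewitt decomposition [19], $\mu=w\pi+\mu'$, where $w\ge0$, $\mu'\ge0$, and $\mu'(1_{C_k})=0$ for certain sets with $\pi(C_k)\to1$. Apply the inequality to $f1_{C_k}$ and $g1_{C_k}$, and let $k\to\infty$, using the continuity of $S$ on $L^2$. This gives the claim for bounded real functions. Truncation and separation of real and imaginary parts give the general case. ∎

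**Remark 1.** Applied to $Q_n$, the lemma bounds an $L^2$ operator norm off a set of small measure. Related facts are the covariance inequality for Hilbert space valued variables in [5] and the description of strong mixing as "$\rho$-mixing except on small sets" in [2, Thm. 2.2]. For group actions, compare the local spectral gap theorem [9].

## 3. Sojourns in sets of small measure

An *envelope* is an integrable function $G\ge1$. For the stationary chain,
$$\pi\big((1_BP)^nG\big)=\mathbb E\big[G(X_n);\ X_0,\dots,X_{n-1}\in B\big].$$

**Definition 3.** The *sojourn rate* of $G$ is
$$\eta(G)=\inf_{\varepsilon>0}\ \sup_{\pi(B)\le\varepsilon}\ \limsup_{n\to\infty}\ \pi\big((1_BP)^nG\big)^{1/n}.$$

Clearly $\eta(1)\le\eta(G)\le1$. This rate limits what any function space can achieve.

**Proposition 1.** *If a function space $Y$ contains $G$, then $\varrho(Y)\ge\max\{\varrho_\alpha,\eta(G)\}$.*

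*Proof.* We may assume that $P$ is bounded on $Y$. The embeddings give $\alpha_n\le C\|Q_n\|_Y$, so $\varrho_\alpha\le\varrho(Y)$.

Let $r>\varrho(Y)$. Choose $m\ge1$ with $\|Q_m\|_Y\le t/2$, where $t=r^m$. Fix $0\le j<m$ and put $h=P^jG\in Y$. Dropping indicators gives
$$\pi\big((1_BP)^{km+j}G\big)\le a_k:=\pi\big((1_BP^m)^kh\big).$$
Write $1_BP^m=S+1_BE$ with $S=1_BQ_m$. Expanding the $k$-th power according to the leftmost factor $1_BE$, we get
$$a_k=\pi(S^kh)+\sum_{i=0}^{k-1}c_i\,a_{k-1-i},\qquad c_i=\pi(S^i1_B).$$
The operator $S$ has norm at most $t/2$ on $Y$ and at most $2$ on $L^1$. Thus, with $C$ independent of $B$,
$$|\pi(S^kh)|\le Ct^k,\qquad |c_i|\le\min\{C(t/2)^i,\ 2^i\pi(B)\}.$$
By dominated convergence there is $\varepsilon>0$ such that $\sum_i|c_i|t^{-i-1}\le1/2$ whenever $\pi(B)\le\varepsilon$. Induction then yields $a_k\le2Ct^k$. Hence $\eta(G)\le r$. ∎

The central estimate bounds sojourns by correlations alone.

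**Proposition 2.** *Suppose that $\alpha_n\le M\rho^n$ for $n\ge1$, and let $\sqrt\rho<\lambda<1$. There are $\varepsilon>0$ and $C$, depending only on $M,\rho,\lambda$, such that*
$$\|(P^*1_B)^n1\|_2\le C\lambda^n\qquad\text{for all } n\ge0 \text{ and } \pi(B)\le\varepsilon.$$

*Proof.* Since $\rho<\lambda^2$, we can choose $m$ so large that $t=2\lambda^{-m}$ satisfies
$$M\sum_{k\ge1}t^{2k}\rho^{mk}\le\frac1{128}.$$
Put $\varepsilon=1/(4t)$, $T=(P^*)^m$ and $S_k=T^k-E$.

Both $S_k$ and $S_k^*S_k=P^{mk}S_k$ have norm at most $\alpha_{mk}$ from $L^\infty$ to $L^1$. Apply Lemma 1 to each and add the two weights. We obtain $w_k\ge0$ with $\pi(w_k)\le8\alpha_{mk}$ and
$$|\langle g,S_kf\rangle|\le\|g\|_{2,w_k}\|f\|_{2,w_k},\qquad \|S_kf\|_2\le\|f\|_{2,w_k}. \tag{4}$$
Let $W=\sum_{k\ge1}t^{2k}w_k$, so that $\pi(W)\le1/16$. Given $B$ with $\pi(B)\le\varepsilon$, put
$$A=\{W\le t/2\}\setminus B,\qquad\text{so that}\qquad \pi(A^c)\le\frac1{4t}+\frac{2\pi(W)}t\le\frac3{8t}.$$

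By the second inequality in (4), $\|S_k1_A\|_{L^2}\le t^{-k}\sqrt{t/2}$. Therefore
$$H(z)=\sum_{k\ge1}z^kS_k1_A,\qquad J(z)=1_AH(z)$$
are holomorphic families of operators on $L^2$ for $|z|<t$. As $t^k\le t^{2k-1}$, the first inequality in (4) and the Cauchy–Schwarz inequality give
$$|\langle g,J(z)f\rangle|\le t^{-1}\|1_Ag\|_{2,W}\|1_Af\|_{2,W}.$$
Use $\|1_Af\|_{2,W}\le\sqrt{t/2}\,\|f\|_2$ for general $f$, and $\|1_A\|_{2,W}^2\le\pi(W)$ for the constant function. With $\delta=\pi(W)/t$ we find
$$\|J\|_{L^2}\le\tfrac12,\qquad |\pi(J1)|\le\delta,\qquad \|J1\|_2\le\sqrt{\delta/2},\qquad |\pi(Jf)|\le\sqrt{\delta/2}\,\|f\|_2.$$
Hence $|\pi(J^l1)|\le2^{1-l}\delta$ for all $l\ge1$. The holomorphic function $c(z)=\pi\big((I+J(z))^{-1}1_A\big)$ thus satisfies
$$|1-c(z)|\le\pi(A^c)+2\delta\le\frac1{2t},\qquad |z|<t. \tag{5}$$

Now consider the $L^2$-valued series
$$u(z)=\sum_{k\ge0}z^k(T1_{A^c})^k1,\qquad |z|<1.$$
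It solves $(I-zT)u=1-zT(1_Au)$. Invert $I-zT$ and insert $T^k=E+S_k$. The result is
$$u=a-Hu,\qquad\text{where the scalar } a \text{ satisfies}\quad (1-z)a=1-z\pi(1_Au).$$
Multiplication by $1_A$ gives $1_Au=a(I+J)^{-1}1_A$. Hence $\pi(1_Au)=ac$, and
$$u(z)=\frac{1-H(z)(I+J(z))^{-1}1_A}{1-z(1-c(z))}.$$
By (5), the denominator has modulus at least $1/2$ for $|z|<t$. So $u$ extends holomorphically to this disc.

On the circle $|z|=t/2=\lambda^{-m}$ we have $\|H\|_{L^2}\le\sqrt{t/2}$, whence $\|u\|_2\le2+2\sqrt{2t}$. Cauchy's estimate yields
$$\|(T1_{A^c})^k1\|_2\le(2+2\sqrt{2t})\,\lambda^{mk}.$$
Finally $B\subset A^c$ implies $0\le(P^*1_B)^n1\le(T1_{A^c})^{\lfloor n/m\rfloor}1$. ∎

**Theorem 1.** *If the envelope $G$ belongs to $L^p$ with $1<p\le2$, then*
$$\eta(G)\le\varrho_\alpha^{\,1-1/p}.$$

*Proof.* We may assume $\varrho_\alpha<1$. Take $\varrho_\alpha<\rho<\lambda^2<1$, and let $B$ be as in Proposition 2. The function $h_n=(P^*1_B)^n1$ lies between $0$ and $1$. With the conjugate exponent $p'\ge2$,
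$$\pi\big((1_BP)^nG\big)=\langle h_n,G\rangle\le\|h_n\|_{p'}\|G\|_p\le\|h_n\|_2^{2/p'}\|G\|_p.$$
Thus $\eta(G)\le\lambda^{2/p'}$. Let $\lambda^2$ decrease to $\varrho_\alpha$. ∎

## 4. Optimal weights

We now construct weights that match Proposition 1. Given $G$ and $\lambda$, define for each set $B$
$$V_B=\sum_{n\ge0}\lambda^{-n}(1_BP)^nG,\qquad U_B=\sum_{n\ge0}\lambda^{-n}(1_BP^*)^n1.$$
Such exponential moments of hitting times are the classical candidates for drift functions, see [11, Chap. 15] and [7]. The task is to choose $B$ so that $PV_B$ and $P^*U_B$ are both bounded off $B$.

**Proposition 3.** *Let $\eta(G)<\lambda<1$.*

*(i) There are $\varepsilon\in(0,1)$ and $C_0$ such that $\pi(V_B)\le C_0$ whenever $\pi(B)\le\varepsilon$.*

*(ii) Let $\varepsilon,C_0$ be any such constants, let $W\ge0$ be integrable, and put $b=(\pi(W)+4C_0/\lambda)/\varepsilon$. There are a partition $X=A\cup B$ and functions $V\ge G$, $U\ge1$, with $\pi(V)\le C_0$ and $\pi(GU)<\infty$, such that*
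$$\begin{aligned}&PV\le\lambda V,\quad P^*U\le\lambda U&&\text{on }B,\\ &U=1,\quad W+V+PV+P^*U\le b&&\text{on }A.\end{aligned} \tag{6}$$

*Proof.* By Definition 3 there is $\varepsilon_0\in(0,1)$ with $\pi(V_B)<\infty$ whenever $\pi(B)\le\varepsilon_0$. If (i) failed, we could find sets $B_j$, $j\ge1$, with $\pi(B_j)\le2^{-j}\varepsilon_0$ and $\pi(V_{B_j})\ge j$. Since $V_B$ increases with $B$, their union would give a contradiction.

For (ii), note that for $n\ge1$
$$\langle G,(1_BP^*)^n1\rangle=\pi\big((P1_B)^nG\big)\le\pi\big((1_BP)^{n-1}G\big).$$
Also $\pi(G)\le C_0$. So $\pi(U_B)\le\pi(GU_B)\le C_0+C_0/\lambda$ when $\pi(B)\le\varepsilon$.

Define $B_0=\emptyset$ and
$$B_{k+1}=\{W+G+PV_{B_k}+P^*U_{B_k}>b\}.$$
By induction these sets increase, and Markov's inequality gives $\pi(B_k)\le\varepsilon$. Let $B$ be their union, and put $A=B^c$, $V=V_B$, $U=U_B$. Monotone convergence shows that $W+G+PV+P^*U\le b$ on $A$. The identities $V=G+\lambda^{-1}1_BPV$ and $U=1+\lambda^{-1}1_BP^*U$ now give (6). ∎

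The next lemma carries convergence on $A$ over to the whole space. It uses the first entrance and last exit decomposition [11], in the operator form familiar from [17].

**Lemma 2.** *Assume $\alpha_n\to0$. Let $Y$ be a function space, $X=A\cup B$ a partition, and $0<\lambda<1$. Suppose that*
$$\|P\|_Y\le\kappa,\qquad \|1_BP1_B\|_Y\le\lambda,\qquad \|1_AQ_n1_A\|_Y\le\kappa\lambda^n\quad(n\ge0).$$
*Then $\|Q_n\|_Y\le C(n+1)^2\lambda^n$, where $C$ depends only on $\kappa$ and $\lambda$.*

*Proof.* Put $L_i=(1_BP)^i1_A$, $R_i=1_A(P1_B)^i$ and $D_i=1_B(P1_B)^i$. By the first two assumptions, each has norm at most $\kappa\lambda^{i-1}$. Splitting a path at its first and last visits to $A$ gives
$$P^n=D_n+\sum_{i+k+j=n}L_i\,(1_AP^k1_A)\,R_j. \tag{7}$$
The operator $E_A=1_AE1_A$ has norm at most $1+\kappa$. With $\Pi=\sum_{i,j\ge0}L_iE_AR_j$ we obtain
$$P^n-\Pi=D_n+\sum_{i+k+j=n}L_i\,(1_AQ_k1_A)\,R_j-\sum_{i+j>n}L_iE_AR_j.$$
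This has norm at most $C(n+1)^2\lambda^n$. Since $\alpha_n\to0$, we have $P^nf\to Ef$ in $L^1$ for bounded $f$, hence for all $f\in L^1$. Therefore $\Pi=E$. ∎

**Theorem 2.** *For every envelope $G$,*
$$\inf_{Y\ni G}\varrho(Y)=\inf_{w:\,G\in L^2(w)}\varrho(L^2(w))=\max\{\varrho_\alpha,\eta(G)\}, \tag{8}$$
*where $Y$ ranges over all function spaces, and*
$$\inf_{V\ge G}\varrho(L^\infty(V))=\max\{\varrho_\alpha,\varrho_s,\eta(G)\}=\max\{\varrho_\beta,\eta(G)\}. \tag{9}$$

*Proof.* Proposition 1 and (3) give all the lower bounds. For the upper bounds we use Schur's test. If a positive kernel operator $S$ satisfies $SV\le c_1V$ and $S^*U\le c_2U$, then
$$\|S\|_{L^2(U/V)}\le\sqrt{c_1c_2}. \tag{10}$$
This follows by integrating $|Sf|^2\le SV\cdot S(|f|^2/V)$ against $U/V$.

Suppose first that the maximum in question equals $1$. For $\lambda>1$ put $V=\sum_n\lambda^{-n}P^nG$. Then $V$ is integrable and $PV\le\lambda V$. Both $L^\infty(V)$ and $L^2(1/V)$ contain $G$, and both have rate at most $\lambda$, the second by (10) with $U=1$. This settles that case.

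*Upper bound in (8).* Let $\max\{\varrho_\alpha,\eta(G)\}<\lambda<1$. Let $w_n$ be the weight that Lemma 1 assigns to $Q_n$. The function $W=\sum_{n\ge0}\lambda^{-n}w_n$ is integrable. Apply Proposition 3 with this $W$, and put $w=U/V$ and $Y=L^2(w)$.

Since $w\le U$, $1/w\le V$ and $G^2w\le GU$, the space $Y$ is a function space containing $G$. By (6) and (10),
$$\|P\|_Y\le b,\qquad \|1_BP1_B\|_Y\le\lambda.$$
On $A$ we have $1/b\le w\le1$ and $w_n\le b\lambda^n$. Hence $\|1_AQ_n1_A\|_Y\le b^{3/2}\lambda^n$. Lemma 2 gives $\varrho(Y)\le\lambda$.

*Upper bound in (9).* Let $\max\{\varrho_\alpha,\varrho_s,\eta(G)\}<\lambda<1$. Approximate the density of the absolutely continuous part of $\Gamma_n$, within $(\lambda/2)^n$ in $L^1(\pi\otimes\pi)$, by a finite linear combination $k_n$ of indicators of rectangles. The operator $F_nf(x)=\int k_n(x,y)f(y)\,\pi(dy)$ has finite rank. The function
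$$d_n(x)=\|K^n(x,\cdot)-k_n(x,\cdot)\pi\|$$
satisfies $\pi(d_n)\le s_n+(\lambda/2)^n$. So $W=\sum_{n\ge0}\lambda^{-n}d_n$ is integrable. Apply Proposition 3 with this $W$, and put $Y=L^\infty(V)$. By (6),
$$\|P\|_Y\le b,\qquad \|1_BP1_B\|_Y\le\lambda,\qquad \|1_A(P^n-F_n)1_A\|_Y\le b^2\lambda^n.$$

Formula (7) now shows that $P^n$ lies within $C(n+1)^2\lambda^n$ of an operator of finite rank. So $I-zP$ is invertible modulo compact operators for $|z|<1/\lambda$. By the analytic Fredholm theorem, $(I-zP)^{-1}$ is meromorphic in this disc. The same holds for
$$\Theta(z)=1_A\Big((I-zP)^{-1}-\frac{E}{1-z}\Big)1_A,$$
whose Taylor coefficients at $0$ are $1_AQ_n1_A$.

Let $f\in Y$ and $g\in L^\infty$. The function $1_Af$ is bounded, so the Taylor coefficients of $\langle g,\Theta(z)f\rangle$ are $O(\alpha_n)$. As $\varrho_\alpha<\lambda$, this scalar function has no pole in the disc. Such pairings separate the operators on $Y$, so $\Theta$ has no pole either. Hence
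$$\limsup_n\|1_AQ_n1_A\|_Y^{1/n}\le\lambda.$$
Lemma 2, applied with any $\lambda'\in(\lambda,1)$, gives $\varrho(Y)\le\lambda$. ∎

**Remark 2.** For a given weight, bounds on the essential spectral radius in terms of a drift condition are known, see [18, 6]. The finite rank approximation above follows that idea. For countable Markov shifts, Cyr and Sarig [4] characterize the existence of a space with a spectral gap by a recurrence condition. Theorem 2 identifies the best rate over all weights.

Put $\varrho_*=\inf_V\varrho(L^\infty(V))$. Theorems 1 and 2, together with (3), give the square root law.

**Corollary 1.** *Let $G\in L^p$ be an envelope, with $1<p\le2$. Then*
$$\inf_{V\ge G}\varrho(L^\infty(V))\le\max\{\varrho_\alpha^{1-1/p},\varrho_s\}\le\varrho_\beta^{1-1/p},\qquad \inf_{w:\,G\in L^2(w)}\varrho(L^2(w))\le\varrho_\alpha^{1-1/p}.$$
*In particular, if $\varrho_s=0$, then*
$$\varrho_\alpha\le\varrho_\beta\le\varrho_*\le\sqrt{\varrho_\alpha}. \tag{11}$$

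In the proof of [10, Lemma 1], convergence in $L^2(V^{-1})$ is deduced from $V$-uniform ergodicity. We can now say exactly when such a weight exists.

**Corollary 2.** *The following are equivalent.*

*(i) $\varrho_\alpha<1$.*

*(ii) $\varrho(Y)<1$ for some function space $Y$.*

*(iii) There are an integrable $V\ge1$ and constants $\lambda<1$, $b<\infty$ such that $PV\le\lambda V+b$ and $\|P^n-E\|_{L^2(1/V)}\to0$.*

*Proof.* Under (iii), $P$ is bounded on $L^2(1/V)$ by (10), and (ii) follows. Proposition 1 shows that (ii) implies (i).

Assume (i). By Theorem 1 we may choose $\max\{\varrho_\alpha,\eta(1)\}<\lambda<1$. Take $A,B,V$ as in the proof of (8), with $G=1$, and put $Y=L^2(1/V)$. Then (10), with the constant $1$ in place of $U$, gives $\|P\|_Y\le\sqrt b$ and $\|1_BP1_B\|_Y\le\sqrt\lambda$. The bound for $1_AQ_n1_A$ is unchanged. Apply Lemma 2 with $\sqrt\lambda$. The drift inequality is contained in (6). ∎

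For reversible chains nothing is lost in the rate.

**Corollary 3.** *If $K$ is reversible and $G\in L^2$ is an envelope, then*
$$\inf_{V\ge G}\varrho(L^\infty(V))=\varrho_\beta=\max\{\|P-E\|_{L^2},\varrho_s\}.$$

*Proof.* We use the spectral argument of [14, 15]. For bounded real $f$ we have $\langle f,Q_{2n}f\rangle\le\alpha_{2n}\|f\|_\infty^2$. So the spectral measure of $f$ for $P-E$ is carried by $[-\varrho_\alpha,\varrho_\alpha]$. By density, $\|P-E\|_{L^2}\le\varrho_\alpha$. Proposition 1 with $Y=L^2$ gives equality here, and also $\eta(G)\le\varrho_\alpha$. Now use (9). ∎

**Remark 3.** Suppose that $\pi$ has no atoms and $K(x,dy)=k(x,y)\pi(dy)+h(x)\delta_x(dy)$, as for a Metropolis chain with a proposal density. Then $s_n\le\pi(h^n)$. Small subsets of $\{h>c\}$, for $c<\|h\|_\infty$, show that $\eta(1)\ge\|h\|_\infty\ge\varrho_s$. So (8) and (9) agree. If $K$ is also reversible, then $\varrho_*=\|P-E\|_{L^2}$.

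## 5. Sharpness of the exponents

The exponent $1-1/p$ in Corollary 1 is best possible, and (11) is the only relation between the three rates in $(0,1)$.

**Theorem 3.** *(i) For each $\rho\in(0,1)$ there is an irreducible aperiodic chain on $\mathbb Z$ with $\varrho_\alpha=\varrho_\beta=\rho$ and $\eta(1)=\sqrt\rho$. Thus $\varrho(Y)\ge\sqrt\rho$ for every function space $Y$. For each $1<p\le2$, this chain has an envelope $G\in L^p$ with $\eta(G)=\rho^{1-1/p}$.*

*(ii) If $0<r_1\le r_2\le r_3\le\sqrt{r_1}<1$, then some chain on a countable space has $(\varrho_\alpha,\varrho_\beta,\varrho_*)=(r_1,r_2,r_3)$.*

*Proof.* (i) Put $q=\sqrt\rho$. Let $\xi_i$, $i\in\mathbb Z$, be independent, equal to $1$ with probability $q$ and to $0$ otherwise. Let $z_n$ be the position of the zero nearest to $n$, taking the earlier one in case of a tie. Put $X_n=n-z_n$. This sequence is stationary, with
$$\pi(0)=1-q,\qquad \pi(a)=(1-q)q^{2a-1},\qquad \pi(-a)=(1-q)q^{2a}\qquad(a\ge1).$$

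It is also a Markov chain. If $X_n=-a<0$, then $X_{n+1}=-a+1$. On the event $X_n=a\ge0$, the past of the sequence is determined by the $\xi_i$ with $i\le n-a$. For $a\ge1$ this event says that $\xi_{n-a}=0$ and $\xi_i=1$ for $|i-n|<a$. The next state is then decided by the fresh variables $\xi_{n+a}$ and $\xi_{n+a+1}$:
$$K(a,1-a)=1-q,\qquad K(a,-a)=q(1-q),\qquad K(a,a+1)=q^2.$$
For $a=0$ it is decided by $\xi_{n+1}$, with $K(0,0)=1-q$ and $K(0,1)=q$. The chain is irreducible and aperiodic.

The event $\{X_n=y\}$ depends only on the $\xi_i$ with $|i-n|\le|y|$. So the probabilities $\Gamma_n$ and $\pi\otimes\pi$ agree at all points $(x,y)$ with $|x|+|y|<n$. Consequently
$$\beta_n\le2\,(\pi\otimes\pi)\{|x|+|y|\ge n\}\le C(n+1)q^{2n}.$$

The sets $B_l=\{|x|\ge l\}$ have measure tending to $0$. If $\xi_i=1$ for $-l<i<n+l$, then $X_0,\dots,X_n\in B_l$. Thus
$$\mathbb P(X_0,\dots,X_n\in B_l)\ge q^{n+2l}. \tag{12}$$
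With Theorem 1 we get $q\le\eta(1)\le\sqrt{\varrho_\alpha}\le\sqrt{\varrho_\beta}\le q$, so equality holds throughout.

Finally, $G(x)=1+q^{-2|x|/p}(1+|x|)^{-2}$ belongs to $L^p$. For $l\ge1$, the path $l,l+1,\dots,l+n$ stays in $B_l$ and has probability $\pi(l)q^{2n}$. Hence $\eta(G)\ge q^{2-2/p}$, and Theorem 1 gives equality.

(ii) By (9), the chain just constructed has the triple $(q^2,q^2,q)$. We next build one with the triple $(q^2,q,q)$.

Attach to the state $x$ a label $\omega$ consisting of $2^{x^2}$ signs. The first component moves as before. At each step, surplus signs at the end of the label are deleted and missing ones are drawn fairly. Every other sign is kept with probability $q^2$ and redrawn fairly otherwise, all independently. The invariant law is $\pi(x)$ times the uniform law on labels.

Given the path of the first component, different coordinates of the labels are independent, and a coordinate has correlation $q^{2n}$ or $0$ between times $0$ and $n$. By the Walsh expansion, functions of these two labels have conditional correlation at most $q^{2n}$. So the labels increase $\alpha_n$ by at most $q^{2n}$, and $\varrho_\alpha\le q^2$.

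Now let $l=\lceil n^{2/3}\rceil$ and $d=2^{l^2}$. Consider the set of pairs $\big((x,\omega),(x',\omega')\big)$ with
$$|x|,|x'|\ge l,\qquad \frac1d\sum_{i\le d}\omega_i\omega_i'\ge\frac{q^{2n}}2.$$
Put $\delta_n=4/(dq^{4n})$, which tends to $0$ faster than exponentially. By Chebyshev's inequality, this set has probability at most $\delta_n$ under the product of the invariant laws. By (12) and the same inequality, it has probability at least $q^{n+2l}(1-\delta_n)$ under $\Gamma_n$. So $\varrho_\beta\ge q$, and (11) yields the triple $(q^2,q,q)$.

To finish, run three chains independently: a two-state chain with second eigenvalue $r_1$, the first chain with $q=r_3$, and the labelled chain with $q=r_2$. By telescoping, $\alpha_n$ of the product lies between the maximum and the sum of the coefficients of the factors. The same holds for $\beta_n$. Hence
$$\varrho_\alpha=\max\{r_1,r_3^2,r_2^2\}=r_1,\qquad \varrho_\beta=\max\{r_1,r_3^2,r_2\}=r_2.$$
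Product weights, (2) and the same telescoping give $\varrho_*\le r_3$. By (12) for the second factor, $\varrho_*\ge\eta(1)\ge r_3$. ∎

## 6. Uniform constants and the error of integration

For a family of chains, for instance in growing dimension, one also needs control of the constant in (1). The square root law holds with a constant that depends neither on the state space nor on the time scale.

**Theorem 4.** *Let $M\ge1$ and $0<\theta<1/2$. There is $C=C(M,\theta)$ with the following property. If for some integer $m\ge1$*
$$\beta_{km}\le M2^{-k}\qquad(k\ge1),$$
*then there is $V\ge1$ with $\pi(V)\le C$ and*
$$\|P^n-E\|_{L^\infty(V)}\le C\,2^{-\theta n/m}\qquad(n\ge0).$$

*Proof.* All constants below depend only on $M$ and $\theta$.

Let $m=1$ first, and fix $2^{-1/2}<\lambda_0<\lambda<2^{-\theta}$. Since $\alpha_n\le\beta_n$, Proposition 2 with $\lambda_0$ supplies $\varepsilon$ and $C_0$ for Proposition 3, with $G=1$. Apply part (ii) of that proposition to
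$$W(x)=\sum_{n\ge0}\lambda^{-n}\|K^n(x,\cdot)-\pi\|,$$
whose integral is bounded by a constant. On $Y=L^\infty(V)$, the assumptions of Lemma 2 then hold with $\kappa=b^2$. The claim follows.

For general $m$, apply this case to $K^m$. We get $V_0\ge1$ with
$$\pi(V_0)\le C_1,\qquad P^mV_0\le C_1V_0,\qquad \|Q_{km}\|_{L^\infty(V_0)}\le C_12^{-\theta k}\quad(k\ge0).$$
Put $V=\frac1m\sum_{j=0}^{m-1}P^jV_0$. Then $V\ge1$ and $\pi(V)\le C_1$. For $n<m$ we have $P^nV\le C_1V$, which gives the claim in this range.

Let $n\ge m$ and $|f|\le V$. Write $f=\frac1m\sum_jf_j$ with $f_j=f\,(P^jV_0)/V$. Then $|P^{m-j}f_j|\le C_1V_0$. For each $j$ write $n+j-m=km+i$ with $0\le i<m$, so that $k\ge\max\{0,n/m-2\}$. We obtain
$$|Q_nf_j|=|P^iQ_{km}P^{m-j}f_j|\le2C_1^2\,2^{-\theta n/m}\,P^iV_0.$$
As $j$ runs through $0,\dots,m-1$, so does $i$. Averaging gives $|Q_nf|\le2C_1^2\,2^{-\theta n/m}V$. ∎

We return to the sample mean. With $g=f-\pi(f)$, its asymptotic variance is
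$$\Phi(f)=\pi(g^2)+2\sum_{l\ge1}\langle g,P^lg\rangle.$$
A burn-in of $n$ steps replaces $\nu$ by $\nu K^n$.

**Corollary 4.** *Let $G\in L^p$ be an envelope with $2<p\le4$, and suppose that $\max\{\varrho_\alpha^{1-2/p},\varrho_s\}<r<1$. There are a $\pi$-integrable $V:X\to[1,\infty]$ and a constant $C$ such that*
$$\big|e^2(f,\vartheta_N,\nu K^n,K)-e^2(f,\vartheta_N,\pi,K)\big|\le\frac{C\,\nu(V)\,r^n}{N^2},$$
$$\big|Ne^2(f,\vartheta_N,\pi,K)-\Phi(f)\big|\le\frac CN$$
*for all $n\ge0$, $N\ge1$, all initial distributions $\nu$, and all real $f$ with $|f|\le G$ everywhere.*

*Proof.* Corollary 1, applied to $G^2\in L^{p/2}$, gives $V\ge G^2$ with $\varrho(L^\infty(V))<r$. By (2), on a set of full measure we have $G^2\le V<\infty$ and
$$|K^l(x,\cdot)-\pi|(V)\le Cr^lV(x)\qquad(l\ge0).$$
This set contains an absorbing set of full measure. Put $V=\infty$ outside the latter. We may then assume that the chain lives on it.

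The Cauchy–Schwarz inequality gives $|P^lg|\le Cr^{l/2}\sqrt V$, as in [10, Prop. 3]. So the functions
$$\psi_j=g^2+2g\sum_{l=1}^{N-j}P^lg$$
satisfy $|\psi_j|\le CV$. For the initial distributions $\mu=\nu K^n$ and $\mu=\pi$ we have $N^2e^2(f,\vartheta_N,\mu,K)=\sum_{j=1}^N\mu(P^j\psi_j)$. The difference of these two sums is at most
$$\sum_{j=1}^N\nu\big(|Q_{n+j}\psi_j|\big)\le C\nu(V)r^n.$$
The second estimate follows from
$$N\Phi(f)-N^2e^2(f,\vartheta_N,\pi,K)=2\sum_{l\ge1}\min\{l,N\}\,\langle g,P^lg\rangle,$$
since the right side is bounded uniformly in $N$ and $f$. ∎

**Remark 4.** Rudolf [16] obtains burn-in bounds of this form, on the whole unit ball of $L^p$, for chains with a gap in $L^2(\pi)$. Corollary 4 concerns classes with a common envelope and needs no such gap. For $G\in L^4$ and $\varrho_\beta<1$, every $r\in(\sqrt{\varrho_\beta},1)$ is admissible.

## Conclusion

The best rate of $V$-uniform ergodicity is the slowest of three rates: those of correlations, of singular mass, and of sojourns in sets of small measure. In weighted $L^2$ spaces the singular mass plays no role, and no function space does better. For square integrable envelopes the sojourn rate is at most the square root of the correlation rate. Optimizing over weights therefore costs at most a factor two in the exponent, and for some non-reversible chains this loss cannot be avoided. Our weights are built from hitting times of the chain. We do not claim that they are easy to compute, or that the infima are attained.
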